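# On Faster Convergence Than Scaled Sign Gradient Descent: A Randomized Method for Smooth Strongly Convex Minimization in the Maximum Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an objective is $L$-smooth and $\mu$-strongly convex in the $\ell_\infty$-norm, scaled sign gradient descent reaches relative accuracy $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ iterations, where $\kappa=L/\mu$. Standard acceleration and cutting planes do not improve this bound when the dimension is of order $\kappa$. This paper shows that the linear dependence on $\kappa$ can nevertheless be broken. Given $\mu$, $L$ and an exact first-order oracle, a randomized method reaches expected relative accuracy $\varepsilon$ with $O(\kappa^{0.996}\log(1/\varepsilon))$ queries, in every dimension. The method couples the scaled sign step with a mirror map obtained by smoothing and magnifying the objective itself. In contrast, any method that moves only along coordinates where it has seen a nonzero partial derivative needs $\Omega(\kappa/\log^3\kappa)$ queries in the worst case. Both results count oracle queries in exact real arithmetic.

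## I. Introduction

Consider the problem
$$\min_{x\in\mathbb R^d} f(x),\tag{1}$$
where a query at $x$ returns $f(x)$ and $\nabla f(x)$ exactly. Sign methods [2] are suited to objectives whose regularity is measured in the maximum norm [3]. Li, Lin, Li, Hong and Chen [1] analyzed scaled signGD,
$$x_{k+1}=x_k-\tfrac1L\|\nabla f(x_k)\|_1\operatorname{sign}(\nabla f(x_k)),\tag{2}$$
under the following two assumptions, which are also those of this paper.

**Assumption 1.** For some $\mu>0$, $f(x)-f(y)\ge\nabla f(y)^\top(x-y)+\frac\mu2\|x-y\|_\infty^2$ for all $x,y$.

**Assumption 2.** $\|\nabla f(x)-\nabla f(y)\|_1\le L\|x-y\|_\infty$ for all $x,y$.

With $\kappa=L/\mu$, they proved that each step of (2) multiplies the optimality gap by at most $1-1/\kappa$. Can any method do better on this class?

The assumptions force $d\le\kappa$ (see [6] and (4) below). The Euclidean condition number is at most $d\kappa$, so Nesterov's method [5] halves the gap with $\tilde O(\sqrt{d\kappa})$ queries. Cutting planes [4] need $\tilde O(d)$. Neither improves on (2) when $d$ is of order $\kappa$.

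Non-Euclidean acceleration [7] requires a mirror map that is strongly convex in $\ell_\infty$, and every such map with modulus one varies by $\Omega(d)$ on the unit cube [8]. Without strong convexity of $f$, Guzmán and Nemirovski [9] showed that the unaccelerated rate is optimal in high dimension up to a logarithm. Known improvements use extra structure: an $\ell_\infty$ regression objective [8], [10], an explicitly given strongly convex summand [11], or a large ratio $\|\nabla f\|_1/\|\nabla f\|_2$ along the trajectory [12]. In the high-dimensional Euclidean setting, randomization does not improve the optimal rates [13].

**Contributions.** The main result (Theorem 2) is a randomized method for (1) that needs $O(\kappa^{0.996}\log(1/\varepsilon))$ exact queries under Assumptions 1 and 2, with $\mu$ and $L$ known. No dimension-free bound with an exponent below one appears to have been known for this class.

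A complementary counterexample (Theorem 1) shows that the usual methods cannot achieve such a bound. These include signGD with momentum or error feedback, Adam, Nesterov's method and conjugate gradients.

**Notations.** Let $[n]=\{1,\dots,n\}$. The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|u\|_M^2=u^\top Mu$. The inequality $\operatorname{diag}M\le t$ bounds every diagonal entry. For convex $F$, write $D_F(x,y)=F(x)-F(y)-\nabla F(y)^\top(x-y)$. The minimizer and minimum of $f$ are $x^*$ and $f^*$, while $R^*$ denotes the convex conjugate of $R$. The vector $\xi$ is standard Gaussian, and $\tilde O$ hides absolute constants and powers of $\log\kappa$.

## II. A Counterexample for Zero-Respecting Methods

Following [14], call a method *zero-respecting* if each query, and the output, is supported on the union of the supports of the gradients received earlier. When started at the origin, (2) and the usual methods listed above have this property.

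**Theorem 1.** For each $d=2^k$ with $k\ge1$, there is a function satisfying Assumptions 1 and 2 with $\kappa=1200k^3d$ on which every zero-respecting method with fewer than $d$ queries outputs a point $x$ with
$$f(x)-f^*\ge\tfrac1{16}(f(0)-f^*).$$
Hence these methods need $\Omega(\kappa/\log^3\kappa)$ queries.

A polynomially faster method must therefore probe coordinates that its gradients have not yet indicated. The proofs of all results are deferred to the Appendix.

## III. A Faster Linear Rate by Randomization

### A. The Main Result

**Theorem 2.** Let Assumptions 1 and 2 hold, with $\mu$ and $L$ known. There is a randomized method, using the exact oracle and exact real arithmetic, whose output $x^{(k)}$ after $k$ rounds satisfies
$$\mathbb E f(x^{(k)})-f^*\le(3/4)^k\big(f(x^{(0)})-f^*\big)\tag{3}$$
for every starting point $x^{(0)}$. Each round makes $\tilde O(\kappa^{1-1/220})$ queries, and so at most $C\kappa^{0.996}$, where $C$ is an absolute constant.

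If $\kappa$ is below any fixed constant, a bounded number of steps of (2) gives (3). From now on, $\kappa$ exceeds a sufficiently large absolute constant.

**Algorithm 1: One round**

**Input:** current point $x$. If $\nabla f(x)=0$, return $x$.

1. For $j=0,\dots,\lceil\log_2\kappa\rceil$, set $\Delta=2^{-j}\|\nabla f(x)\|_1^2/(2\mu)$. Run Algorithm 2 on $u\mapsto f(x+\sqrt{\Delta/\mu}\,u)/\Delta$, and map its output back to the original coordinates.
2. Among $x$ and these outputs, return the point with the smallest value of $f$.

After this rescaling, it suffices to analyze the *normalized problem*
$$\mu=1,\qquad L=\kappa,\qquad f(0)-f^*\le1.$$

Let $\mathcal H$ be the set of symmetric matrices with $\|u\|_\infty^2\le u^\top Hu\le\kappa\|u\|_\infty^2$ for all $u$. It contains the Hessians of every mollification of $f$. Testing with basis vectors, averaging over sign vectors, and dualizing give, for $H\in\mathcal H$,
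$$d\le\operatorname{tr}H\le\kappa,\qquad\operatorname{diag}H^{-1}\le1.\tag{4}$$
Since $\|x^*\|_\infty^2\le2$, it follows that $\|x^*\|^2\le2\kappa$.

### B. The Objective as Its Own Mirror Map

Set $\gamma=\kappa^{1/220}$ and
$$\sigma^2=\frac{\gamma^3}\kappa,\qquad \tau=\gamma^3,\qquad \nu=\gamma^{-5},\qquad a=\frac{\gamma^{8.1}}\kappa,\qquad B=5\nu\kappa,$$
$$\Gamma=\frac{a\sqrt{2\gamma B}}{\sigma\nu^2}=\sqrt{10}\,\gamma^{14.6},\qquad N=\lceil\gamma^{47}\rceil.$$
Define the Moreau envelope of $f$ and its Gaussian average,
$$g(z)=\min_p\Big\{f(p)+\frac\gamma2\|p-z\|^2\Big\},\qquad G(x)=\mathbb E\,g(x+\sigma\xi).\tag{5}$$
For a center $c\in\mathbb R^d$, the mirror map is
$$R(u)=\frac1{a^2}D_G(c+au,c)+\frac\nu2\|u\|^2.\tag{6}$$
Write $u^*=x^*-c$ and $J(Y)=\nabla^2R^*(Y)$. Call $c$ *good* if $\|c\|^2\le2\kappa$ and $D_G(x^*,c)\le\gamma^{3.1}$. The next four propositions concern the normalized problem.

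**Proposition 1.** For all $Y,Y',y\in\mathbb R^d$,
$$0\prec J(Y)\preceq I/\nu,\qquad y^\top J(Y)y\le2\|y\|_1^2,\tag{7}$$
$$\|J(Y)-J(Y')\|_F\le\Gamma\sqrt{D_{R^*}(Y,Y')/B}.\tag{8}$$
If $c$ is good, then $R(u^*)\le B$.

**Proposition 2.** With $\tilde O(\kappa/\gamma)$ queries, one can compute a center that is good with probability at least $0.99$.

**Proposition 3.** Given $c$, with $\tilde O(\kappa/\gamma)$ queries one can compute $P\succeq0$ with $\operatorname{diag}P\le24\tau$. If $c$ is good, then $P\succeq J(0)$ with probability at least $0.99$.

**Proposition 4.** Given $c$ and $Y$, with $\tilde O(\gamma^{62}\sqrt\kappa)$ queries one can compute $\hat u$ such that
$$\mathbb E\|\hat u-\nabla R^*(Y)\|^2\le\frac{\tau B}{25N}$$
whenever $c$ is good and $D_R(u^*,\nabla R^*(Y))\le3B$.

**Remark 1.** The map $R$ is large on most of the cube, as [8] requires. Acceleration only needs it to be small at $u^*$, and there its value is at most $5\kappa/\gamma^5$. The difficulty is that $\nabla R^*$ is expensive to evaluate. By (8), however, $J$ changes appreciably in few directions. A linear model of $\nabla R^*$, built from $P$ and corrected online, therefore has to be refreshed at most $N$ times.

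### C. Coupling with the Sign Step

Let
$$\beta=1000\tau,\quad \alpha_t=\frac t{2\kappa\beta},\quad A_t=\sum_{l=1}^t\alpha_l,\quad T=\big\lceil\sqrt{48\kappa\beta B}\big\rceil,\quad\rho^2=\frac{4B}{\tau N}.$$
Note that $T=O(\kappa/\gamma)$. Let $\Pi$ be the Frobenius projection onto
$$\mathcal K=\{K\succeq0:\ \operatorname{diag}K\le25\tau,\ \|K-P\|_F\le3\Gamma\}.$$

**Algorithm 2: Coupled scaled signGD**

1. Compute $c$ and $P$ by Propositions 2 and 3. Set $t=0$, $x_0=Y_1=0$ and $K_1=P$.
2. For epochs $i=1,\dots,N$, as long as $t<T$:
   - Compute $\hat u_i$ from $Y_i$ by Proposition 4. Set $M_i=8K_i+12\tau I$ and $\delta=0$.
   - Repeat the following until $\|\delta\|\ge\rho$ or $t=T$:
$$\begin{aligned}
t&\leftarrow t+1,\qquad b\leftarrow\delta,\\
y_t&=\big(A_{t-1}x_{t-1}+\alpha_t(c+\hat u_i+M_ib)\big)/A_t,\\
x_t&=y_t-\kappa^{-1}\|\nabla f(y_t)\|_1\operatorname{sign}(\nabla f(y_t)),\\
\delta&\leftarrow b-\alpha_t\nabla f(y_t).
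\end{aligned}$$
   - Set $Y_{i+1}=Y_i+\delta$ and $K_{i+1}=\Pi\big(K_i+\Gamma N^{-1/4}\rho^{-2}bb^\top\big)$.
3. Return $x_t$.

**Theorem 3.** Algorithm 2 always makes $\tilde O(\kappa/\gamma)$ queries. On the normalized problem, its output $x$ satisfies $f(x)-f^*\le1/4$ with probability at least $0.9$.

**Remark 2.** Several ingredients come from earlier work.

- The inner loop is linear coupling [7].
- Gaussian smoothing is used in [15], and stability of the smoothed Hessian is exploited for parallel optimization in [16].
- Proposition 2 combines accelerated stochastic approximation [19] with multilevel Monte Carlo [17], which Asi et al. [18] applied to Moreau envelopes.
- Proposition 3 uses Nyström preconditioning [20] and randomized subspace iteration [21].
- The update of $K_i$ is online gradient ascent against a moving comparator [22], in the spirit of the quasi-Newton method of [23].

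The main new ingredient is the mirror map (6), together with the proof that it can be used at a total cost polynomially below $\kappa$.

**Remark 3.** Theorem 2 is a statement about information complexity. Its constants are very large, and Proposition 3 uses finite differences with extremely small steps. The method needs full gradients, so it does not keep the one-bit communication of [1]. The Polyak–Łojasiewicz and stochastic settings of [1] are not covered.

## IV. Conclusion

For objectives that are smooth and strongly convex in the maximum norm, scaled signGD is optimal among zero-respecting methods, up to logarithmic factors and at constant accuracy. A randomized method with an exact oracle is faster by a power of the condition number. The exponent $0.996$ has not been optimized, and the best possible exponent is left open.

## Appendix

Auxiliary symbols are local to each subsection. Subsections B–F concern the normalized problem.

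### A. Proof of Theorem 1

*A penalty function.* Let $q=1+1/k$. For $m\le d$ and $j\in[m]$, let $\omega_j=\frac12-\frac j{4m}$. For $u\in\mathbb R$ and $z\in\mathbb R^m$, define
$$\varphi(u,z)=\max_{\pi\in\mathbb R_+^m}\Big\{\pi^\top(u\omega-z)-\frac{\|\pi\|_1^2}{32}-\frac{\|\pi\|_q^2}{128m}\Big\}\ge0.$$
The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex in $\ell_q$ [24], and $\|\pi\|_1\le2\|\pi\|_q$. Hence the maximizer $\pi$ is unique, and $\varphi$ is convex, differentiable and $256km$-smooth in $z$ with respect to $\ell_\infty$. Moreover, $\nabla_z\varphi=-\pi$ and $0\le\partial_u\varphi\le\|\pi\|_1/2$.

The optimality conditions have the form
$$u\omega_j-z_j\le\|\pi\|_1/16+\theta_j,\qquad0\le\theta_j\le\|\pi\|_1/(64m),$$
with equality in the first inequality if $\pi_j>0$. For $u\ge0$ they have two consequences.

(a) If $z_m=0$, then $\|\pi\|_1\ge2u$.

(b) If $z_j=0$, and either $u=0$ or $z_{j-1}=0$, then $\pi_j=0$.

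Indeed, (a) follows from $\omega_m=1/4$. For (b), $\pi_j>0$ would give $0<\|\pi\|_1\le8u$, which excludes $u=0$. Comparing the conditions for $j-1$ and $j$ would then give $u/(4m)\le\theta_{j-1}\le u/(8m)$, a contradiction.

*The objective.* Let $I$ range over the dyadic subintervals of $[d]$, including singletons, and let $I^-,I^+$ be the left and right halves of $I$. For variables $w_I\ge0$, put $\bar w_I=\sum_{I'\supseteq I}w_{I'}$. Define $f(x)=\min_{w\ge0}F(x,w)$, where
$$F(x,w)=\frac12\sum_Iw_I^2+\frac12\sum_j(x_j-\bar w_{\{j\}})^2+\sum_{|I|\ge2}\varphi(w_{I^-},\,x_{I^+}-\bar w_I\mathbf 1)+\varphi(1,x).$$

By Cauchy–Schwarz, the first two sums form a quadratic form that is at least $\|x\|_\infty^2/(2(k+2))$. The other terms are jointly convex, so $f$ satisfies Assumption 1 with $\mu=1/(k+2)$.

For fixed $w$, the function $F$ is $\ell_\infty$-smooth in $x$ with constant $d+256k(kd/2+d)\le385k^2d$. The convex function $f$ is touched from above at every point by such a function. It therefore has the same smoothness, and $\nabla f(x)=\nabla_xF(x,w)$ at the minimizing $w$. Thus $\kappa=1200k^3d$ is admissible.

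*One new coordinate per query.* Suppose that $x$ is supported on $[t]$ with $t<d$. Call $I$ complete if $I\subseteq[t]$. Let $w$ minimize $F(x,\cdot)$ under the extra constraint that $w_I=0$ for all incomplete $I$. Then $\bar w_I=0$ for those $I$.

Let $\pi^I$ be the maximizer in the penalty indexed by $I$, and put
$$p_I=\sum_{j\in I}(x_j-\bar w_{\{j\}})-\sum_{I'\subseteq I,\ |I'|\ge2}\|\pi^{I'}\|_1.$$
The derivative $\partial F/\partial w_I$ equals $w_I-p_I$, plus $\partial_u\varphi$ of the parent's penalty if $I$ is a left half.

Induction on $|I|$ shows that $p_I\le0$ for incomplete $I$. For singletons, $p_I=0$. Otherwise $p_I=p_{I^-}+p_{I^+}-\|\pi^I\|_1$, and $I^+$ is incomplete. If $I^-$ is also incomplete, the claim follows at once. If $I^-$ is complete, optimality of $w_{I^-}$ and (a) give
$$p_{I^-}\le w_{I^-}+\tfrac12\|\pi^I\|_1\le\|\pi^I\|_1,$$
and the claim follows again.

Consequently $\partial F/\partial w_I\ge0$ for incomplete $I$, so $w$ is optimal without the extra constraint. Now let $j\ge t+2$. In each penalty containing $x_j$, the corresponding entry of $z$ is zero. In addition, either the preceding entry is zero, or $j$ is the first element of $I^+$ and $w_{I^-}=0$. By (b), $\partial_jf(x)=0$. Hence a zero-respecting method with fewer than $d$ queries outputs a point with $x_d=0$.

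*Function values.* If $x_d=0$, the choice $\pi=2e_d$ gives $f(x)\ge\varphi(1,x)\ge1/4$. Taking $x=\mathbf 1/2$, $w_{[d]}=1/2$ and all other $w_I=0$ gives $0\le f^*\le1/8$. Finally, $f(0)\le\varphi(1,0)\le2$. The theorem follows. ∎

### B. Proof of Proposition 1

Let $p(z)$ be the minimizer in (5). Both $p$ and $z\mapsto z-p(z)$ are nonexpansive, $p(x^*)=x^*$, and $\nabla g(z)=\gamma(z-p(z))$. In particular, $g$ and $G$ are $\gamma$-smooth in the Euclidean norm.

The conjugate of $g$ is the conjugate of $f$ plus $\|\cdot\|^2/(2\gamma)$, so it is $2$-smooth in $\ell_1$. Hence $g$, $G$ and $R$ are $\frac12$-strongly convex in $\ell_\infty$. Together with $\nabla^2R\succeq\nu I$, this gives (7).

Put $W_u=a^{-1}\nabla g(c+\sigma\xi+au)$. Averaging the inequality $\|\nabla g(z)-\nabla g(z')\|^2\le2\gamma D_g(z,z')$ yields
$$\mathbb E\|W_u-W_{u'}\|^2\le2\gamma D_R(u,u').\tag{9}$$
For any Lipschitz map $V:\mathbb R^d\to\mathbb R^d$, Gaussian integration by parts and Bessel's inequality give
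$$\big\|\mathbb E\,\nabla V(c+\sigma\xi)\big\|_F^2=\sigma^{-2}\big\|\mathbb E\,V(c+\sigma\xi)\xi^\top\big\|_F^2\le\sigma^{-2}\,\mathbb E\|V(c+\sigma\xi)\|^2.\tag{10}$$
Apply (10) to $V(z)=\nabla g(z+au)-\nabla g(z+au')$ and use (9). This gives
$$\|\nabla^2R(u)-\nabla^2R(u')\|_F\le\frac a\sigma\sqrt{2\gamma D_R(u',u)}.$$
Take $u=\nabla R^*(Y)$ and $u'=\nabla R^*(Y')$, so that $D_R(u',u)=D_{R^*}(Y,Y')$. Inverting the two Hessians multiplies the bound by at most $\nu^{-2}$, which proves (8).

If $c$ is good, then $\|u^*\|^2\le8\kappa$. Convexity gives $D_G(c+au^*,c)\le aD_G(x^*,c)$, and therefore
$$R(u^*)\le\gamma^{3.1}/a+4\nu\kappa=B.\qquad∎$$

### C. Proof of Proposition 2

Nesterov's method [5], applied to (5) from $z$ for $O(\sqrt\kappa\log\kappa)$ steps, returns a point $\tilde p(z)$ with
$$\|\tilde p(z)-p(z)\|\le\kappa^{-20}\|z-x^*\|.\tag{11}$$

*A gradient estimator.* Fix $x$ with $\|x\|^2\le2\kappa$. Draw $z_0\sim\mathcal N(x,\sigma^2I)$, and let $Q$ be the $\ell_\infty$-ball of radius $r=\sigma\log\kappa$ about $\tilde p(z_0)$. Put $m=\lceil\log_2\sqrt\kappa\rceil$, $p^{(-1)}(z)=\tilde p(z_0)$ and $p^{(m)}(z)=\tilde p(z)$. For $0\le l<m$, let $p^{(l)}(z)$ be the result of $2^l$ Frank–Wolfe steps over $Q$ for the problem in (5).

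For an $L'$-smooth convex function on a set of diameter $D$, both measured in the same norm, $t$ such steps give error at most $2L'D^2/(t+2)$ [25]. Here $L'\le2\gamma\kappa$ and $D=2r$ in $\ell_\infty$. If $p(z)\in Q$, Euclidean strong convexity then gives
$$\|p^{(l)}(z)-p(z)\|^2\le32\kappa r^22^{-l}.$$

Let $z$ be an independent copy of $z_0$. Every coordinate of $p$ is $1$-Lipschitz, so Gaussian concentration and (11) give $\mathbb P(p(z)\notin Q)\le e^{-\Omega(\log^2\kappa)}$. The error has a fourth moment polynomial in $\kappa$, so this event contributes negligibly. Also $\mathbb E\|p(z_0)-p(z)\|^2\le2\sigma^2d$. Since $\kappa\sigma^2=\gamma^3$,
$$\mathbb E\|p^{(l)}(z)-p(z)\|^2=\tilde O(\gamma^32^{-l}),\qquad-1\le l\le m.$$

For each $0\le l\le m$, average $p^{(l)}(z)-p^{(l-1)}(z)$ over $2^{m-l}$ fresh samples $z$. Let $\hat p$ be $\tilde p(z_0)$ plus the sum of these averages. Its conditional mean given $z_0$ is $\mathbb E\tilde p(z)$, its variance is $\tilde O(\gamma^3/\sqrt\kappa)$, and it costs $\tilde O(\sqrt\kappa)$ queries. Thus $\gamma(x-\hat p)$ estimates $\nabla G(x)$ with bias $O(\kappa^{-18})$ and mean squared error $\tilde O(\gamma^5/\sqrt\kappa)$.

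*Finding the center.* Let $S_t=t(t+1)/2$ and $\bar x_0=w_0=0$. For $t\le k=\lceil\sqrt\kappa/\gamma\rceil$, set
$$c_t=\frac{S_{t-1}\bar x_{t-1}+tw_{t-1}}{S_t},\qquad w_t=\operatorname{Proj}\Big(w_{t-1}-\frac{t\hat g_t}{4\gamma}\Big),\qquad\bar x_t=\frac{S_{t-1}\bar x_{t-1}+tw_t}{S_t}.$$
Here the projection is onto $\{\|x\|^2\le2\kappa\}$, and $\hat g_t=\nabla G(c_t)-e_t$ is the estimator above. Smoothness and convexity give
$$S_tG(\bar x_t)\le S_{t-1}G(\bar x_{t-1})+t\big[G(x^*)-D_G(x^*,c_t)+\nabla G(c_t)^\top(w_t-x^*)\big]+\gamma\|w_t-w_{t-1}\|^2.$$
The projection inequality and Young's inequality give
$$\begin{aligned}t\nabla G(c_t)^\top(w_t-x^*)+\gamma\|w_t-w_{t-1}\|^2\le{}&2\gamma\big(\|w_{t-1}-x^*\|^2-\|w_t-x^*\|^2\big)\\&+te_t^\top(w_{t-1}-x^*)+\frac{t^2\|e_t\|^2}{4\gamma}.\end{aligned}$$
Since $f^*\le g\le f$, one has $G(x^*)-\min G\le\frac12\kappa\sigma^2\mathbb E\|\xi\|_\infty^2=\tilde O(\gamma^3)$.

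Choose $c=c_t$ with probability $t/S_k$. Summing the two displays over $t$ and dividing by $S_k$ yields
$$\mathbb ED_G(x^*,c)=\tilde O\Big(\gamma^3+\frac{\gamma\kappa}{k^2}+\frac{k\gamma^4}{\sqrt\kappa}\Big)=\tilde O(\gamma^3).$$
By Markov's inequality, $c$ is good with probability at least $0.99$. The cost is $\tilde O(k\sqrt\kappa)=\tilde O(\kappa/\gamma)$. ∎

### D. Proof of Proposition 3

Fix a smooth even probability density $\psi$ supported in the Euclidean unit ball. Let $\psi_s$ be its rescaling to radius $s$, and put $f_s=f*\psi_s$ and $f_0=f$. For $s>0$, one has $\nabla^2f_s\in\mathcal H$ everywhere and $\|\nabla f_s-\nabla f\|\le\kappa s$. Put $h=\kappa^{-4}$ and
$$\Psi(H)=(H^{-1}+I/\gamma)^{-1}=\gamma I-\gamma^2(H+\gamma I)^{-1}.$$
The map $\Psi$ is operator concave.

The following three lemmas sample a suitable Hessian, give access to it, and bound its inverse.

**Lemma 1.** Let $c$ be good. With $\tilde O(\kappa/\gamma)$ queries, one can compute a random point $\bar p$ with the following property. Let $q\sim\mathcal N(\bar p,h^2I)$. For every $s\in(0,\kappa^{-6}]$, the law of $\nabla^2f_s(q)$ is within total variation $0.01$ of the law of a random $H'\in\mathcal H$ with
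$$\mathbb E\Psi(H')\preceq2\nabla^2G(c).$$

*Proof.* Let $n=\lceil(\kappa/\gamma)\log\kappa\rceil$ and $\theta=\kappa/(n\gamma)\le1/\log\kappa$. Draw independently $z\sim\mathcal N(c,\sigma^2I)$ and $\zeta_1,\dots,\zeta_n\sim\mathcal N(0,h^2I)$. Define
$$p_s(\zeta)=\arg\min_p\Big\{\frac1nf_s(p+\zeta)+\frac1n\sum_{i=2}^nf_s(p+\zeta_i)+\frac\gamma2\|p-z\|^2\Big\}.$$

For a $\gamma$-strongly convex average of $n$ convex $L'$-smooth functions, SVRG halves the expected gap with $O(n+L'/\gamma)$ component gradients [26]. Here $L'\le2\kappa$, and the expected initial gap at $z$ is polynomial in $\kappa$. Thus $\tilde O(\kappa/\gamma)$ queries give a point $\bar p$, independent of $\zeta_1$, with $\mathbb E\|\bar p-p_0(0)\|\le\kappa^{-5}$. Set
$$q=\bar p+\zeta_1,\qquad q'=p_s(\zeta_1)+\zeta_1,\qquad H'=\nabla^2f_s(q').$$

Let $\hat g$ be the envelope (5) of $\hat f=\frac1n\sum_{i=1}^nf_s(\cdot+\zeta_i)$. Its Hessian at $z$ is $\Psi(\nabla^2\hat f(p_s(\zeta_1)))$. Concavity of $\Psi$ and exchangeability of the $\zeta_i$ give $\mathbb E\Psi(H')\preceq\mathbb E\nabla^2\hat g(z)$. By strong convexity of the proximal problem,
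$$\sup\|\nabla\hat g-\nabla g\|\le\sup\|\nabla\hat f-\nabla f\|\le\kappa\Big(s+\frac1n\sum_i\|\zeta_i\|\Big).$$
Hence (10) gives $\|\mathbb E\nabla^2\hat g(z)-\nabla^2G(c)\|\le2\kappa^{-2}$. Since $\nabla^2G(c)\succeq I/(2\kappa)$, the matrix inequality follows.

To compare $q$ and $q'$, condition on everything except $\zeta_1$, and put $e(\zeta)=p_s(\zeta)-p_s(0)$. Strong convexity and Assumption 2 give $\|e(\zeta)\|\le\theta\|\zeta\|_\infty$. Implicit differentiation gives $\nabla e=-S^{-1}H$ for some $H\in\mathcal H$ and $S\succeq n\gamma I$. So $\|\nabla e\|\le\theta$, and by (4) the eigenvalues of $\nabla e$ are real, with absolute values summing to at most $\theta$.

In particular, $\zeta\mapsto\zeta+e(\zeta)$ is a diffeomorphism. By change of variables and Gaussian integration by parts, the relative entropy of $\zeta_1+e(\zeta_1)$ with respect to $\zeta_1$ equals
$$\mathbb E\Big[\frac{\|e\|^2}{2h^2}+\operatorname{tr}\nabla e-\log\det(I+\nabla e)\Big]\le\frac{\theta^2}2\mathbb E\|\xi\|_\infty^2+\theta^2=O\Big(\frac1{\log\kappa}\Big).$$
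Finally, $\|p_s(0)-p_0(0)\|\le\kappa^{-5}$, so $\mathbb E\|\bar p-p_s(0)\|\le2h/\kappa$. Pinsker's inequality, applied to the map above and to this Gaussian shift, bounds the total variation by $0.01$ for large $\kappa$. ∎

The next lemma is a simple form of quantitative differentiation (compare [27]).

**Lemma 2.** For every $\eta>0$, there are $\vartheta\in(0,1)$ and a finite set $\mathcal S\subset(0,\kappa^{-6}]$, depending only on $d,\kappa,\eta$, with the following property. For any $\bar p$, let $q\sim\mathcal N(\bar p,h^2I)$, and independently let $s$ be uniform in $\mathcal S$. With probability at least $0.99$,
$$\Big\|\frac{\nabla f(q+\vartheta sw)-\nabla f(q)}{\vartheta s}-\nabla^2f_s(q)w\Big\|\le\eta\quad\text{for all unit vectors }w.$$

*Proof.* Constants in this proof may depend on $d,\kappa,\eta$. After translating and subtracting a linear function, assume that $\bar p=0$ and $\nabla f(0)=0$.

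The Hessian of $f_s$ is $C_0/s$-Lipschitz, with $C_0=C_0(d,\kappa)$. If $\|\nabla f-\nabla f_s\|\le\omega s$ on the ball of radius $s$ about $q$, the error is at most $C_0\vartheta+2\omega/\vartheta$. Choose $\vartheta$, and then $\omega\le1$, to make this at most $\eta$. Call $q$ bad for $s$ if the bound $\omega s$ fails.

Take a ball $U$ about the origin with Gaussian measure $0.995$. Let $V=\chi\nabla f$, where $\chi$ is a fixed smooth cutoff equal to one within distance $3$ of $U$. Since $|1-\hat\psi(y)|\le C\min(\|y\|^2,1)$, Plancherel's theorem gives
$$\sum_{s\in\{2^{-j}:\,j\ge0\}}s^{-2}\|V-V*\psi_s\|_{L^2}^2\le C\|\nabla V\|_{L^2}^2\le C'.$$

The map $\nabla f-\nabla f_s$ is $2\kappa$-Lipschitz. If $q\in U$ is bad, its norm therefore exceeds $\omega s/2$ on a ball of radius $\omega s/(4\kappa)$ within distance $2s$ of $q$. By Fubini's theorem, the bad points of $U$ have volume at most $Cs^{-2}\|V-V*\psi_s\|_{L^2}^2$.

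These volumes have a bounded sum over dyadic $s$, and the Gaussian density is bounded. Taking enough dyadic scales in $\mathcal S$ makes the average Gaussian measure of the bad points of $U$ at most $0.005$. ∎

**Lemma 3.** There is $\eta=\eta(d,\kappa)>0$ with the following property. Suppose that products $Hw$ with an unknown $H\in\mathcal H$ are available with error at most $\eta\|w\|$. Then $\tilde O(\kappa/\gamma)$ products suffice to compute, with probability at least $0.98$, a symmetric $\hat P$ with $\hat P\succeq H^{-1}+I$ and $\operatorname{diag}\hat P\le3\tau$.

*Proof.* If $d\le3\kappa/\gamma$, read all columns of $H$ and approximate $H^{-1}+2I$. Assume that $d>3\kappa/\gamma$, and at first that the products are exact.

For $p\ge2$, the Nyström approximation $\tilde H=HX(X^\top HX)^{-1}X^\top H$ with a $d\times(2p-1)$ standard Gaussian matrix $X$ satisfies
$$0\preceq\tilde H\preceq H,\qquad\mathbb E\|H-\tilde H\|\le(3+4e^2)\operatorname{tr}H/p$$
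[20, Lemma 2.1 and Corollary 2.3]. Take $p=\lceil\kappa/\gamma\rceil$. With probability at least $0.99$,
$$I+\tau\tilde H\preceq I+\tau H\preceq O(\gamma^4)(I+\tau\tilde H).$$
Preconditioned Chebyshev iteration then applies $(I+\tau H)^{-1}$, to any fixed inverse polynomial accuracy, with $\tilde O(\gamma^2)$ products.

Let $\Omega$ be a $d\times k$ standard Gaussian matrix with $k=\lceil3\kappa/\tau\rceil$, and let $l=\lceil5\log_2\kappa\rceil$. Compute $Z$ within distance $\kappa^{-10}$ of $(I+\tau H)^{-l}\Omega$, and set
$$Q=Z(Z^\top HZ+\kappa^{-17}I)^{-1}Z^\top.$$
This uses $\tilde O(k\gamma^2)=\tilde O(\kappa/\gamma)$ products. Completing the square shows that
$$y^\top(H^{-1}-Q)y=\min_b\big\{\|H^{-1}y-Zb\|_H^2+\kappa^{-17}\|b\|^2\big\}\ge0.\tag{12}$$

Let the columns of $U$ be an orthonormal eigenbasis for the eigenvalues of $H$ that are at most $3/\tau$. There are at most $k$ of them, since $\operatorname{tr}H^{-1}\le\kappa$. With probability $1-O(k/\kappa)$, one has $\|\Omega\|\le\kappa$, and each row of $U^\top\Omega$ is at distance at least $1/\kappa$ from the span of the others. Then $U^\top\Omega$ has a right inverse $E$ with $\|E\|\le\kappa^2$.

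For a unit vector $y$, let $y_0$ be its projection onto the eigenspaces with eigenvalues at most $1/\tau$. Choose
$$b=EU^\top(I+\tau H)^lH^{-1}y_0,\qquad\text{so that}\quad\|b\|\le\kappa^32^l\le2\kappa^8.$$
The vector $(I+\tau H)^{-l}\Omega b$ equals $H^{-1}y_0$ plus a component orthogonal to $U$, whose norm is at most $4^{-l}\kappa\|b\|\le1/\kappa$. Also $\|H^{-1}(y-y_0)\|_H^2\le\tau$. Hence (12) is at most $(\sqrt\tau+1)^2+1\le2\tau$, which gives
$$H^{-1}-2\tau I\preceq Q\preceq H^{-1}.$$

Now allow errors. Orthonormalize $X$ first, which does not change $\tilde H$. The procedure is then a fixed finite composition of sums, products, inversions and multiplications by $H$. In the exact run, every inverted matrix has eigenvalues at least $\kappa^{-17}$. The inputs $(H,X,\Omega)$ with $\|\Omega\|\le\kappa$ range over a compact set. By uniform continuity, a sufficiently small $\eta(d,\kappa)$ changes the symmetrized output by at most $1$ in norm. Adding $(2\tau+2)I$ to that output gives the required $\hat P$, by (4). ∎

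*Completion of the proof.* Draw $q$ by Lemma 1 and $s$ by Lemma 2. Apply Lemma 3 to $H=\nabla^2f_s(q)$, using finite differences for the products. If the computation is undefined, or its output violates $\hat P\succeq I$ or $\operatorname{diag}\hat P\le3\tau$, use $\hat P=I$ instead.

Let $M=2\nabla^2G(c)$. By the three lemmas, $\hat P$ can be coupled with a matrix $H'$ such that $\mathbb E\Psi(H')\preceq M$ and such that $\hat P^{-1}\preceq\Psi(H')$ with probability at least $0.9$. Define
$$X=(I+M^{-1/2}\hat P^{-1}M^{-1/2})^{-1},\qquad X'=(I+M^{-1/2}\Psi(H')M^{-1/2})^{-1}.$$
Both lie between $0$ and $I$. Operator convexity of the inverse gives $\mathbb EX'\succeq I/2$. Since $X\succeq X'$ with probability at least $0.9$, it follows that $\mathbb EX\succeq0.4I$.

For $m$ independent copies of such a matrix, the matrix Chernoff inequality [28] gives
$$\mathbb P\Big(\lambda_{\min}\Big(\frac1m\sum_jX_j\Big)\le0.4(1-t)\Big)\le d\,e^{-0.2t^2m},\qquad0\le t\le1.$$
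With $m=O(\log\kappa)$, the average is thus at least $I/4$ with probability $0.99$. Because $X_j\preceq M^{1/2}\hat P_jM^{1/2}$, the matrix $P=\frac8m\sum_j\hat P_j$ then satisfies
$$P\succeq2M^{-1}=\nabla^2G(c)^{-1}\succeq J(0).$$
Its diagonal is always at most $24\tau$. ∎

### E. Proof of Proposition 4

Let $u=\nabla R^*(Y)$. Draw $n=\lceil\gamma^{56}\rceil$ independent points $z_l\sim\mathcal N(c,\sigma^2I)$, and let $\tilde u$ minimize
$$v\mapsto\frac1{na^2}\sum_lD_g(z_l+av,z_l)+\frac\nu2\|v\|^2-Y^\top v.\tag{13}$$
The gradient of (13) at $u$ is a centered average of $n$ copies of $W_u-W_0$. By (9) and the triangle inequality through $W_{u^*}$,
$$\mathbb E\|W_u-W_0\|^2\le2\gamma(\sqrt{3B}+\sqrt B)^2\le16\gamma B.$$
Strong convexity gives $\mathbb E\|\tilde u-u\|^2\le16\gamma B/(n\nu^2)\le16\gamma^{-45}B$.

Run gradient descent on (13) from $0$ with step $1/(2\gamma)$, evaluating $\nabla g$ through (11). With $Z=\frac1n\sum_l\|z_l-x^*\|$, the iterates satisfy
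$$\|v_{j+1}-\tilde u\|\le\Big(1-\frac\nu{2\gamma}\Big)\|v_j-\tilde u\|+\kappa^{-18}(Z+\|v_j\|).$$
After $O(\gamma^6\log\kappa)$ steps, the output $\hat u$ is within $\kappa^{-17}(Z+\|\tilde u\|)$ of $\tilde u$.

Since $\|u\|\le\|u^*\|+\sqrt{6B/\nu}=O(\sqrt\kappa)$, one has $\mathbb E(Z+\|\tilde u\|)^2=O(\kappa)$. Hence $\mathbb E\|\hat u-u\|^2=O(\gamma^{-45}B)$, which is at most $\tau B/(25N)$ for large $\kappa$. The cost is $\tilde O(n\gamma^6\sqrt\kappa)$. ∎

### F. Proof of Theorem 3

All subroutines run for predetermined numbers of steps. Since $\sqrt\kappa=\gamma^{110}$, the number of queries is always at most
$$\tilde O(\kappa/\gamma)+T+\tilde O(N\gamma^{62}\sqrt\kappa)=\tilde O(\gamma^{219})=\tilde O(\kappa/\gamma).$$

With probability at least $0.98$, the center is good and $P\succeq J(0)$. Condition on this. Let $b_i,\delta_i$ be the final values of $b,\delta$ in epoch $i$, so that $\|b_i\|<\rho$. Define
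$$u_i=\nabla R^*(Y_i),\qquad e_i=\hat u_i-u_i,\qquad\Phi_i=D_R(u^*,u_i),\qquad D_i=D_{R^*}(Y_{i+1},Y_i),$$
$$\bar K_i=P+J(Y_i)-J(0)\succeq J(Y_i),\qquad r_i=b_i^\top(\bar K_i-K_i)b_i.$$
Then $\Phi_1=R(u^*)\le B$ and
$$\Phi_{i+1}-\Phi_i=\delta_i^\top(u_i-u^*)+D_i.\tag{14}$$
By Proposition 4 and Markov's inequality, with probability at least $0.99$,
$$\sum_{i:\ \Phi_i\le3B}\|e_i\|^2\le4\tau B.\tag{15}$$
Assume (15) from now on. The rest of the proof is deterministic.

*Step 1: progress in one epoch.* Put $s_t=-\alpha_t\nabla f(y_t)$ and $V_t=A_t(f(x_t)-f^*)$. Assumption 2 gives $f(x_t)\le f(y_t)-\|\nabla f(y_t)\|_1^2/(2\kappa)$. By convexity and $A_t\ge\kappa\beta\alpha_t^2$,
$$V_t-V_{t-1}\le-s_t^\top(\hat u_i+M_ib-u^*)-\frac\beta2\|s_t\|_1^2,$$
where $b$ is the sum of the earlier $s_l$ in the same epoch.

Since $M_i\succeq0$ and $\operatorname{diag}M_i\le212\tau\le\beta/4$, one has $\|s_t\|_{M_i}^2\le\frac\beta4\|s_t\|_1^2$. Let $\Delta_iV$ be the change of $V_t$ during epoch $i$, and let $s=\delta_i-b_i$ be its last increment. Summing over the epoch gives
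$$\Delta_iV\le-\delta_i^\top(\hat u_i-u^*)-\tfrac12\|\delta_i\|_{M_i}^2-375\tau\|s\|_1^2.\tag{16}$$

For $0\le\theta\le2$, (7) and (8) imply
$$\|J(Y_i+\theta b_i)-J(Y_i)\|\le\Gamma\sqrt{2\rho^2/(\nu B)}=\Gamma\sqrt{8/(\nu\tau N)}\le\tau.$$
By convexity of $R^*$ and (7), it follows that
$$D_i\le\tfrac12D_{R^*}(Y_i+2b_i,Y_i)+\tfrac12D_{R^*}(Y_i+2s,Y_i)\le\|b_i\|_{\bar K_i+\tau I}^2+2\|s\|_1^2.$$
Every Euclidean norm satisfies $\|b+s\|^2\ge\frac12\|b\|^2-\|s\|^2$, and $\operatorname{diag}(K_i+\tau I)\le26\tau$. Therefore
$$\tfrac12\|\delta_i\|_{M_i}^2=4\|\delta_i\|_{K_i+\tau I}^2+2\tau\|\delta_i\|^2\ge2D_i-2r_i+2\tau\|\delta_i\|^2-108\tau\|s\|_1^2.$$
Combine this with (14), (16) and $-\delta_i^\top e_i\le\tau\|\delta_i\|^2+\|e_i\|^2/(4\tau)$ to obtain
$$\Delta_iV+\Phi_{i+1}-\Phi_i+D_i+\tau\|\delta_i\|^2\le2r_i+\frac{\|e_i\|^2}{4\tau}.\tag{17}$$

*Step 2: induction over epochs.* Let $t_k$ be the last step of epoch $k$. The claim is that, for every executed epoch $k$,
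$$V_{t_k}+\Phi_{k+1}+\sum_{i\le k}\big(D_i+\tau\|\delta_i\|^2\big)\le3B.\tag{18}$$
Suppose that this holds for all earlier epochs. Then $\Phi_i\le3B$ for $i\le k$, and $\sum_{i<k}D_i\le3B$.

Applying (8) twice, through the point $\nabla R(u^*)$, gives $\|\bar K_i-P\|_F\le(\sqrt3+1)\Gamma$. By (7), $\operatorname{diag}\bar K_i\le24\tau+2$. Hence $\bar K_i\in\mathcal K$ for $i\le k$. By (8) and Cauchy–Schwarz,
$$\sum_{i<k}\|\bar K_{i+1}-\bar K_i\|_F\le\Gamma\sqrt{3N}.$$

Let $\chi=\Gamma N^{-1/4}$. The projection $\Pi$ is nonexpansive and $\|b_i\|<\rho$, so
$$2\chi\rho^{-2}r_i\le\|K_i-\bar K_i\|_F^2-\|K_{i+1}-\bar K_i\|_F^2+\chi^2.$$
The set $\mathcal K$ has diameter at most $6\Gamma$. Replacing $\bar K_i$ by $\bar K_{i+1}$ in the second squared distance thus changes it by at most $12\Gamma\|\bar K_{i+1}-\bar K_i\|_F$. Since $K_1=\bar K_1$, summation yields
$$2\sum_{i\le k}r_i\le\rho^2\Big(\frac{12\Gamma^2\sqrt{3N}}\chi+\chi N\Big)\le\frac{88\,\Gamma}{\tau N^{1/4}}B=O(\gamma^{-0.15})B\le B.$$
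Summing (17) and using (15) and $\Phi_1\le B$ proves (18).

*Step 3: termination.* If the algorithm stopped before step $T$, all $N$ epochs would have $\|\delta_i\|\ge\rho$. Then $\tau\sum_i\|\delta_i\|^2\ge4B$, contradicting (18). So it returns $x_T$. Since $A_T\ge T^2/(4\kappa\beta)\ge12B$, (18) gives $f(x_T)-f^*\le1/4$. ∎

### G. Proof of Theorem 2

Let $E=f(x)-f^*>0$ be the gap at the start of a round. Assumptions 1 and 2 imply
$$\frac{\|\nabla f(x)\|_1^2}{2L}\le E\le\frac{\|\nabla f(x)\|_1^2}{2\mu}.$$
One of the values tried by Algorithm 1 therefore satisfies $E\le\Delta\le2E$, and for this value the rescaled problem is normalized. By Theorem 3, the new gap is at most $\Delta/4\le E/2$ with probability at least $0.9$. It never exceeds $E$, so its conditional expectation is at most $3E/4$. Iterating gives (3).

Each round calls Algorithm 2 $O(\log\kappa)$ times, and so makes $\tilde O(\kappa^{1-1/220})$ queries. Since $1-1/220<0.996$, the theorem follows. ∎
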